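# A short proof of second order optimality conditions for a bilinear pointwise tracking problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Otárola, Quero, and Sasso obtained necessary and sufficient second order optimality conditions for a bilinear control problem with pointwise tracking, governed by a semilinear elliptic PDE on a Lipschitz domain in two or three dimensions. We give a short proof of their theorem under the same assumptions on the data. It rests on one $L^2$–$L^\infty$ bound for a linear equation and works on every bounded open set. The adjoint state is needed only as an element of $L^2$, at a single control. We also recover the $H^1$-regularity of locally optimal controls. On convex polygons, we recover their Lipschitz continuity when the forcing data lie in $L^\eta$ with $\eta>2$ and the control interval does not contain zero.

## 1. Introduction

This note is concerned with the second order analysis of the following problem. Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be open and bounded, and let $\mathcal D\subset\Omega$ be finite. For real numbers $\{y_t\}_{t\in\mathcal D}$ and $\alpha>0$, minimize
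$$
J(y,u):=\frac12\sum_{t\in\mathcal D}(y(t)-y_t)^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2 \tag{1.1}
$$
subject to the state equation
$$
-\Delta y+a(\cdot,y)+uy=f\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega, \tag{1.2}
$$
and the constraints
$$
u\in\mathbb U_{ad}:=\{v\in L^2(\Omega):\mathtt a\le v\le\mathtt b\ \text{ a.e. in }\Omega\}. \tag{1.3}
$$
The hypotheses on the data are listed in section 2.2.

Bilinear elliptic control problems have been studied in [7, 10, 14], and pointwise tracking with additive controls in [1, 2, 5]. Otárola, Quero, and Sasso [15] combined the two features. Their central result, [15, Theorem 4.8], concerns the Hessian of the reduced cost on the cone of critical directions. For Lipschitz $\Omega$, nonnegativity on this cone is necessary for local optimality, and positivity at a stationary point implies quadratic growth. The sequel [16] uses this theorem for finite element analysis and refers to [15] for the proof. We know of no other proof.

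That proof solves the adjoint equation, which has Dirac data, in $W_0^{1,r}(\Omega)$. It extends this solvability to an open set of controls by an inf-sup argument and differentiates the control-to-adjoint state map. Following the scheme of [8, 9], it then establishes the convergence of four sequences: states, adjoint states, and the linearizations of both. This requires a $W^{1,\kappa}$ bootstrap. None of these steps is needed here.

- *One estimate.* For bounded $c\ge0$, the inverse of $-\Delta+c$ maps $L^2(\Omega)$ boundedly into the bounded continuous functions (Lemma 3.1). This follows by comparison with a ball, so the regularity of $\partial\Omega$ plays no role.
- *The adjoint state.* By this estimate, the Riesz theorem gives an adjoint state in $L^2(\Omega)$. We never vary or differentiate it.
- *Optimality conditions.* By the same estimate and dominated convergence, the Hessian of the tracking term is weakly sequentially continuous. One inequality for this fixed quadratic form gives both quadratic growth (Theorem 4.5) and the coercivity statement [15, Theorem 4.9] (Corollary 4.6).
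- *Regularity.* Subtracting fundamental solutions from the adjoint state gives [15, Theorems 5.1 and 5.2], the first on any bounded open set.

The individual tools are classical. Adjoint states are defined by transposition in [5, 6], and Hessian formulas like (4.5) appear in [1, 10, 14]. The optimization argument belongs to the theory of Legendre forms and polyhedric sets; see Hestenes [12], Bonnans [3], and [4, Chapter 3]. In particular, (4.9) is a version of Finsler's lemma on a cone. Our contribution is to show that Lemma 3.1 supplies all that this argument needs. We prove every optimization step directly and use no result of [15].

Section 2 fixes the setting, and section 3 treats the state equation. Section 4 contains the main theorem. Section 5, on which that theorem does not depend, deals with regularity.

## 2. Notation and assumptions

### 2.1. Notation

Unless stated otherwise, $\Omega$ is any bounded open subset of $\mathbb R^d$, $d\in\{2,3\}$. We write $(\cdot,\cdot)$, $\|\cdot\|$, and $\rightharpoonup$ for the inner product, norm, and weak convergence of $L^2(\Omega)$. The Banach space of bounded continuous functions on $\Omega$, with norm $\|\cdot\|_\infty$, is denoted by $Y$. We set $\Pi(s):=\min\{\mathtt b,\max\{\mathtt a,s\}\}$, and $a_y,a_{yy}$ are the derivatives of $a$ in its second variable. Dirichlet problems are understood weakly in $H_0^1$.

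We use three textbook facts [11, Chapters 7 and 8]:

- If $z\in H^1(\Omega)$ and $\Delta z\in L^2(\Omega)$, then $z\in H^2_{\rm loc}(\Omega)$.
- On a ball $B$, the inverse of the Dirichlet operator $-\Delta$ is bounded from $L^2(B)$ to $H^2(B)$ and preserves nonnegativity.
- $H^2(B)\hookrightarrow W^{1,6}(B)\hookrightarrow C^{0,1/2}(\bar B)$.

### 2.2. Assumptions

The following hypotheses, which are those of [15, sections 2.2 and 4], hold throughout.

- **(A.1)** $a:\Omega\times\mathbb R\to\mathbb R$ is measurable in the first variable and $C^2$ in the second, and $f,\,a(\cdot,0)\in L^2(\Omega)$.
- **(A.2)** The bounds $\mathtt a<\mathtt b$ are real. For some $a_0\in L^\infty(\Omega)$, we have $a_y(x,s)\ge a_0(x)\ge-\mathtt a$ for a.e. $x$ and all $s$.
- **(A.3)** For $s$ in any bounded interval, $a_y$ and $a_{yy}$ are bounded and $a_{yy}$ is Lipschitz in $s$, uniformly for a.e. $x$.

## 3. The state equation

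Let $0\le c\in L^\infty(\Omega)$ and $v\in L^2(\Omega)$. We denote by $K_cv\in H^1_0(\Omega)$ the Lax–Milgram solution of $-\Delta z+cz=v$.

**Lemma 3.1 (the linear estimate).** *There is a constant $C_\Omega$, independent of $c$, such that*
$$
K_cv\in Y,\qquad \|K_cv\|_\infty\le C_\Omega\|v\|\qquad\forall v\in L^2(\Omega). \tag{3.1}
$$
*If $v_k\rightharpoonup v$, then $K_cv_k\to K_cv$ at every point of $\Omega$, and $gK_cv_k\to gK_cv$ in $L^2(\Omega)$ for every $g\in L^2(\Omega)$.*

*Proof.* The function $z=K_cv$ lies in $H^2_{\rm loc}(\Omega)$ and is thus continuous. Take a ball $B\supset\bar\Omega$, extend $v$ by zero, and let $w\in H^1_0(B)$ solve $-\Delta w=|v|$. Then $0\le w\le C_\Omega\|v\|$. The function $\varphi=(z-w)^+$ satisfies $0\le\varphi\le z^+$, so it belongs to $H^1_0(\Omega)$, and
$$
\|\nabla\varphi\|^2=(v-|v|-cz,\varphi)\le0 .
$$
Hence $z\le w$. Replacing $v$ by $-v$ completes the proof of (3.1).

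By (3.1), $v\mapsto(K_cv)(x)$ is a bounded linear functional for each $x\in\Omega$. If $v_k\rightharpoonup v$, the functions $K_cv_k$ therefore converge pointwise and are uniformly bounded. Dominated convergence gives the last assertion. ∎

The usual truncation argument (cf. [17, Chapter 4]) now applies without boundary regularity.

**Lemma 3.2 (well-posedness).** *For each $u\in\mathbb U_{ad}$, equation (1.2) has a unique solution $y=\mathcal S(u)$ in $H^1_0(\Omega)\cap Y$. It satisfies $\|y\|_\infty\le M:=C_\Omega\|f-a(\cdot,0)\|$.*

*Proof.* Put $b(x,s):=a(x,s)-a(x,0)+u(x)s$ for $|s|\le M$, and $b(x,s):=b(x,\pm M)$ for $\pm s>M$. Then $b$ is nondecreasing and uniformly Lipschitz in $s$, and $b(\cdot,0)=0$. The equation
$$
-\Delta y+b(\cdot,y)=f-a(\cdot,0)
$$
has a solution in $H_0^1(\Omega)$, because its energy is convex, continuous, and coercive. We can write $b(\cdot,y)=cy$ with $0\le c\in L^\infty(\Omega)$. Lemma 3.1 gives $y\in Y$ and $|y|\le M$, so $y$ solves (1.2). For uniqueness, subtract the equations for two solutions, test with their difference, and use $a_y+u\ge0$. ∎

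### 3.1. Differentiability properties

Given $\bar u\in\mathbb U_{ad}$, we write from now on
$$
\bar y:=\mathcal S(\bar u),\qquad \bar c:=a_y(\cdot,\bar y)+\bar u,\qquad K:=K_{\bar c}.
$$
By (A.2) and (A.3), $\bar c$ is nonnegative and bounded.

**Lemma 3.3 (derivatives of the state).** *The map $\mathcal S$ extends to a $C^2$ map from an $L^2(\Omega)$-neighborhood of $\bar u$ into $Y$, whose values solve (1.2). For $h\in L^2(\Omega)$,*
$$
z_h:=\mathcal S'(\bar u)h=-K(\bar yh),\qquad
\mathcal S''(\bar u)h^2=-K\big(2hz_h+a_{yy}(\cdot,\bar y)z_h^2\big). \tag{3.2}
$$

*Proof.* For $(u,y)\in L^2(\Omega)\times Y$, equation (1.2) is equivalent to
$$
F(u,y):=y+K\big(a(\cdot,y)+uy-\bar cy-f\big)=0 .
$$
By (A.1) and (A.3), $y\mapsto a(\cdot,y)$ is $C^2$ from $Y$ to $L^2(\Omega)$. By (3.1), $F$ is therefore $C^2$ with values in $Y$. Since $\partial_yF(\bar u,\bar y)$ is the identity, the implicit function theorem provides a $C^2$ branch of solutions. It agrees with $\mathcal S$ on admissible controls by Lemma 3.2. Differentiating $F(\bar u+sh,\mathcal S(\bar u+sh))=0$ once and twice at $s=0$ gives (3.2). ∎

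The implicit function theorem also shows that any two continuous branches through $(\bar u,\bar y)$ agree near $\bar u$. The derivatives (3.2) are thus the ones considered in [15].

## 4. The optimal control problem

We minimize $j(u):=J(\mathcal S(u),u)$ over $\mathbb U_{ad}$. Local optimality always refers to the $L^2(\Omega)$-norm.

### 4.1. Existence of solutions

**Proposition 4.1 (existence).** *The functional $j$ attains its minimum on $\mathbb U_{ad}$.*

*Proof.* Let $\{u_k\}$ be a minimizing sequence and $y_k:=\mathcal S(u_k)$. Then $y_k=K_0v_k$, where $v_k:=f-a(\cdot,y_k)-u_ky_k$ is bounded in $L^2(\Omega)$. Along a subsequence, $u_k\rightharpoonup u\in\mathbb U_{ad}$ and $v_k\rightharpoonup v$. By Lemma 3.1, $y_k\to y:=K_0v$ pointwise and boundedly. It follows that $v=f-a(\cdot,y)-uy$. Hence $y=\mathcal S(u)$ and $j(u)\le\liminf j(u_k)$. ∎

### 4.2. The adjoint equation

Fix $\bar u\in\mathbb U_{ad}$ and put $e_t:=\bar y(t)-y_t$. By (3.1) and the Riesz theorem, there is exactly one $\bar p\in L^2(\Omega)$ with
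$$
(\bar p,v)=\sum_{t\in\mathcal D}e_t\,(Kv)(t)\qquad\forall v\in L^2(\Omega). \tag{4.1}
$$
We call $\bar p$ the *adjoint state*.

**Remark 4.2 (agreement with [15]).** This remark only matches the two definitions and is not used in any proof below. In [15], $\Omega$ is Lipschitz and the adjoint state is the function $p\in W^{1,r}_0(\Omega)$ satisfying
$$
\int_\Omega(\nabla p\cdot\nabla w+\bar cpw)\,\mathrm dx=\sum_{t\in\mathcal D}e_tw(t)\qquad\forall w\in W_0^{1,s}(\Omega), \tag{4.2}
$$
where $1/r+1/s=1$. The exponent $r<d/(d-1)$ can be taken arbitrarily close to $d/(d-1)$; see the proof of [15, Lemma 4.6].

On a bounded Lipschitz domain, $-\Delta:W_0^{1,s}(\Omega)\to W^{-1,s}(\Omega)$ is an isomorphism for all $s>d$ close to $d$ [13, Theorem 0.5]. For such $s$, we have $W_0^{1,r}(\Omega)\hookrightarrow L^2(\Omega)\hookrightarrow W^{-1,s}(\Omega)$, so $w=Kv$ is allowed in (4.2). By density of $C_c^\infty(\Omega)$ in $W_0^{1,r}(\Omega)$, the left side then equals $(p,v)$. Thus $p=\bar p$.

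### 4.3. Optimality conditions

#### 4.3.1. The reduced cost functional

By Lemma 3.3, $j$ is $C^2$ near $\bar u$. In particular,
$$
j(\bar u+h)-j(\bar u)=j'(\bar u)h+\tfrac12j''(\bar u)h^2+o(\|h\|^2)\qquad\text{as }\|h\|\to0. \tag{4.3}
$$

**Lemma 4.3 (derivatives of $j$).** *Let $\bar{\mathfrak p}:=\alpha\bar u-\bar y\bar p\in L^2(\Omega)$. For all $h\in L^2(\Omega)$,*
$$
j'(\bar u)h=(\bar{\mathfrak p},h),\qquad j''(\bar u)h^2=\alpha\|h\|^2+Q(h), \tag{4.4}
$$
*where*
$$
Q(h):=\sum_{t\in\mathcal D}z_h(t)^2-\big(\bar pz_h,\;2h+a_{yy}(\cdot,\bar y)z_h\big). \tag{4.5}
$$
*Moreover, $h_k\rightharpoonup h$ implies $Q(h_k)\to Q(h)$.*

*Proof.* The first two derivatives of the tracking term in the direction $h$ are
$$
\sum_te_tz_h(t)\qquad\text{and}\qquad\sum_tz_h(t)^2+\sum_te_t\,(\mathcal S''(\bar u)h^2)(t).
$$
Inserting (3.2) and using (4.1) gives (4.4).

If $h_k\rightharpoonup h$, then $\bar yh_k\rightharpoonup\bar yh$, and Lemma 3.1 applies to $z_{h_k}=-K(\bar yh_k)$. The finite sum in (4.5) converges. In the inner product, the first factor converges strongly and the second weakly. ∎

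#### 4.3.2. First order optimality conditions

We call $\bar u\in\mathbb U_{ad}$ *stationary* if
$$
(\bar{\mathfrak p},u-\bar u)\ge0\qquad\forall u\in\mathbb U_{ad}. \tag{4.6}
$$

**Proposition 4.4 (first order conditions).** *Every locally optimal control is stationary. A stationary control satisfies, a.e. in $\Omega$,*
$$
\bar u=\mathtt a\ \text{ where }\bar{\mathfrak p}>0,\qquad\bar u=\mathtt b\ \text{ where }\bar{\mathfrak p}<0. \tag{4.7}
$$

*Proof.* The first claim follows from (4.4) and the convexity of $\mathbb U_{ad}$. For the second, test (4.6) with the control equal to $\mathtt a$ where $\bar{\mathfrak p}>0$ and to $\mathtt b$ elsewhere. The integrand is then nonpositive, so it vanishes a.e. ∎

#### 4.3.3. Second order optimality conditions

For stationary $\bar u$, define the closed convex cones
$$
\begin{aligned}
T_{\bar u}&:=\{h\in L^2(\Omega): h\ge0\text{ a.e. where }\bar u=\mathtt a,\ \ h\le0\text{ a.e. where }\bar u=\mathtt b\},\\
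C_{\bar u}&:=\{h\in T_{\bar u}: h=0\text{ a.e. where }\bar{\mathfrak p}\ne0\}.
\end{aligned}
$$
By (4.7), $\bar{\mathfrak p}h\ge0$ a.e. for every $h\in T_{\bar u}$. Such an $h$ therefore lies in the critical cone $C_{\bar u}$ exactly when $(\bar{\mathfrak p},h)=0$.

**Theorem 4.5 (second order optimality conditions).** *Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be open and bounded, and assume (A.1)–(A.3).*

*(i) If $\bar u$ is locally optimal, then $j''(\bar u)h^2\ge0$ for all $h\in C_{\bar u}$.*

*(ii) If $\bar u$ is stationary and $j''(\bar u)h^2>0$ for all $h\in C_{\bar u}\setminus\{0\}$, then there are $\mu,\sigma>0$ such that*
$$
j(u)\ge j(\bar u)+\frac\mu2\|u-\bar u\|^2\qquad\forall u\in\mathbb U_{ad}\text{ with }\|u-\bar u\|\le\sigma. \tag{4.8}
$$
*In particular, $\bar u$ is a strict local minimizer.*

*Proof.* (i) For $h\in C_{\bar u}$ and $s>0$, put $h_s:=s^{-1}(\Pi(\bar u+sh)-\bar u)$. Then $\bar u+sh_s\in\mathbb U_{ad}$ and $|h_s|\le|h|$, so $(\bar{\mathfrak p},h_s)=0$. Since $h\in T_{\bar u}$, for a.e. $x$ we have $h_s(x)=h(x)$ once $s$ is small. Thus $h_s\to h$ in $L^2(\Omega)$ as $s\downarrow0$. Local optimality and (4.3) give
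$$
0\le\tfrac12s^2j''(\bar u)h_s^2+o(s^2).
$$
Divide by $s^2$ and let $s\downarrow0$.

(ii) We claim that, for some $k\in\mathbb N$,
$$
j''(\bar u)h^2+k\,(\bar{\mathfrak p},h)^2\ge k^{-1}\|h\|^2\qquad\forall h\in T_{\bar u}. \tag{4.9}
$$
If not, there are $h_k\in T_{\bar u}$ with $\|h_k\|=1$ and
$$
\alpha+Q(h_k)+k\,(\bar{\mathfrak p},h_k)^2<k^{-1}.
$$
Along a subsequence, $h_k\rightharpoonup h\in T_{\bar u}$ with $\|h\|\le1$. Since $Q(h_k)\to Q(h)$, we obtain $(\bar{\mathfrak p},h)=0$ and $\alpha+Q(h)\le0$. The first relation gives $h\in C_{\bar u}$. The second gives $h\neq0$ and $j''(\bar u)h^2\le\alpha+Q(h)\le0$. This contradicts the hypothesis and proves (4.9).

Now let $u\in\mathbb U_{ad}$ and $h:=u-\bar u\in T_{\bar u}$. For small $\|h\|$ we have $0\le(\bar{\mathfrak p},h)\le2/k$, and hence $(\bar{\mathfrak p},h)\ge\frac k2(\bar{\mathfrak p},h)^2$. By (4.3) and (4.9),
$$
j(u)-j(\bar u)\ge\frac1{2k}\|h\|^2+o(\|h\|^2).
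$$
This yields (4.8) with $\mu=1/(2k)$. ∎

For $\tau>0$, let $C^\tau_{\bar u}:=\{h\in T_{\bar u}:h=0\text{ a.e. where }|\bar{\mathfrak p}|>\tau\}$.

**Corollary 4.6 (an equivalent condition).** *Let $\bar u$ be stationary. Then $j''(\bar u)h^2>0$ on $C_{\bar u}\setminus\{0\}$ if and only if there are $\mu,\tau>0$ such that $j''(\bar u)h^2\ge\mu\|h\|^2$ on $C^\tau_{\bar u}$.*

*Proof.* On $C_{\bar u}^\tau$ we have $(\bar{\mathfrak p},h)^2\le\tau^2|\Omega|\,\|h\|^2$. Thus (4.9) gives coercivity as soon as $k^2\tau^2|\Omega|<1$. The converse holds because $C_{\bar u}\subset C^\tau_{\bar u}$. ∎

## 5. Regularity properties of an optimal control

Let $\bar u$ be stationary, for instance locally optimal. Then (4.7) can be written as
$$
\bar u=\Pi(\alpha^{-1}\bar y\bar p)\quad\text{a.e. in }\Omega. \tag{5.1}
$$
Set $\mathcal E:=\{t\in\mathcal D:e_t\ne0\}$. Let $\Gamma(x):=-(2\pi)^{-1}\log|x|$ if $d=2$, and $\Gamma(x):=(4\pi|x|)^{-1}$ if $d=3$. For $t\in\mathcal E$, choose $\psi_t\in C_c^\infty(\Omega)$ equal to $1$ near $t$, and put $\gamma_t:=\psi_t\,\Gamma(\cdot-t)\in L^2(\Omega)$.

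**Lemma 5.1 (splitting of the adjoint state).** *We have $\bar p=\sum_{t\in\mathcal E}e_t\gamma_t+q$, where $q\in H^1_0(\Omega)\cap H^2_{\rm loc}(\Omega)\cap Y$ and $\Delta q$ is bounded outside every neighborhood of $\mathcal E$.*

*Proof.* In the sense of distributions, $-\Delta\gamma_t=\delta_t+\varphi_t$ with $\varphi_t\in C_c^\infty(\Omega)$. By mollification, this compactly supported identity can be tested with $Kv\in H^2_{\rm loc}(\Omega)$. Since $K$ is symmetric on $L^2(\Omega)$, we obtain
$$
(\gamma_t,v)=(Kv)(t)+(\varphi_t+\bar c\gamma_t,Kv)=(Kv)(t)+\big(K(\varphi_t+\bar c\gamma_t),v\big).
$$
Comparison with (4.1) gives the splitting with $q=Kg$, where $g:=-\sum_{t\in\mathcal E}e_t(\varphi_t+\bar c\gamma_t)$. The properties of $q$ follow from Lemma 3.1 and $-\Delta q=g-\bar cq$. ∎

If $t\in\mathcal E$ and $\bar y(t)\neq0$, the lemma shows that $\bar y\bar p$ tends to $+\infty$ or to $-\infty$ at $t$. By (5.1),
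$$
\bar u\text{ is constant near every }t\in\mathcal E\text{ with }\bar y(t)\ne0. \tag{5.2}
$$
This saturation effect is also used in [2, 15].

### 5.1. $H^1(\Omega)$-regularity on bounded open sets

**Theorem 5.2 ($H^1$-regularity).** *Every stationary control belongs to $H^1(\Omega)$.*

*Proof.* Outside arbitrarily small closed balls around the points of $\mathcal E$, both $\bar y$ and $\bar p$ lie in $H^1\cap L^\infty$. By (5.1), so does $\bar u$. In view of (5.2), it remains to consider a small ball $B$ centered at a point $t\in\mathcal E$ with $\bar y(t)=0$. We take $t=0$. By Lemma 5.1, it suffices to show that $\bar y\Gamma\in H^1(B)$. This follows from the product rule once
$$
\Gamma\nabla\bar y\in L^2(B)\qquad\text{and}\qquad\bar y\nabla\Gamma\in L^2(B). \tag{5.3}
$$

Recall that $\bar y\in H^2(B)$. If $d=2$, then (5.3) follows from $\nabla\bar y\in L^6(B)$, $\Gamma\in L^3(B)$, and $|\bar y(x)|\le C|x|^{1/2}$.

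If $d=3$, Hardy's inequality $\|w/|x|\|_{L^2(B)}\le C\|w\|_{H^1(B)}$ shows that $G:=|\nabla\bar y|/|x|\in L^2(B)$. This is the first half of (5.3). Integration along rays from $\bar y(0)=0$ gives
$$
|x|^{-2}|\bar y(x)|\le\int_0^1sG(sx)\,\mathrm ds\qquad\text{for a.e. }x\in B.
$$
By Minkowski's inequality, the $L^2(B)$-norm of the right side is at most $\|G\|_{L^2(B)}\int_0^1s^{-1/2}\,\mathrm ds<\infty$. This is the second half. ∎

### 5.2. Lipschitz regularity on convex polytopes

We use one further linear result [2, Lemma 4.1]. If $\Omega$ is a convex polytope and $\eta>d$, then
$$
w\in H^1_0(\Omega),\quad\Delta w\in L^\eta(\Omega)\quad\Longrightarrow\quad w\in W^{1,\infty}(\Omega). \tag{5.4}
$$

**Theorem 5.3 (Lipschitz regularity).** *Let $\Omega$ be a convex polytope, let $f,a(\cdot,0)\in L^\eta(\Omega)$ for some $\eta>d$, and let $\bar u$ be stationary. Then $\bar u\in W^{1,\infty}(\Omega\setminus\bigcup_{t\in\mathcal E}\bar B_t)$ for any open balls $B_t\subset\Omega$ centered at the points $t\in\mathcal E$. Moreover, $\bar u\in C^{0,1}(\bar\Omega)$ in each of the following cases:*

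*(i) $d=2$ and $0\notin[\mathtt a,\mathtt b]$;*

*(ii) $\bar y(t)\ne0$ for all $t\in\mathcal E$.*

*Proof.* By (5.4), $\bar y$ is Lipschitz. Choose a smooth function $\theta$ that vanishes near $\mathcal E$ and such that $1-\theta$ has compact support in $\bigcup_tB_t$. By Lemma 5.1,
$$
\Delta(\theta q)=\theta\Delta q+2\nabla\theta\cdot\nabla q+q\Delta\theta\in L^6(\Omega),
$$
so $\theta q$ is Lipschitz by (5.4). Hence $\bar p$ is of class $W^{1,\infty}$ outside the balls, and by (5.1) so is $\bar u$.

The balls are arbitrary and $\Omega$ is convex. For the global statement it therefore suffices that $\bar u$ be constant near each $t\in\mathcal E$. If $\bar y(t)\ne0$, this is (5.2). Otherwise we are in case (i), and
$$
|\bar y(x)\bar p(x)|\le C|x-t|\,\big(1+\big|\log|x-t|\big|\big)\to0\qquad\text{as }x\to t.
$$
Since $0\notin[\mathtt a,\mathtt b]$, the function $\Pi$ is constant near $0$. By (5.1), $\bar u$ is constant near $t$. ∎

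The final case distinction is taken from the proof of [15, Theorem 5.2], whose global statement assumes $d=2$ and $\mathtt a>0$. Case (ii) is implicit there. It is used in [16, Theorem 5.2] for $d=3$, under a sign condition that forces $\bar y>0$.
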